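# Faster than Root-$n$: The Minimax Rate for Risk Models with Current Status Labels and Imperfect Event Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Electronic health records give error-prone event times for a cohort of $N$ patients, while chart review gives the current disease status of only $n$ of them. Chan, Hou, Wang and Cai showed that, when $n\ll N$, the error of a semi-supervised estimator in a transformation model collapses onto the line spanned by the regression coefficient. Along that line it remains of order $n^{-1/2}$. In this paper we determine when the last direction collapses too. We consider the logarithmic family of links, which contains proportional hazards and proportional odds, and index the measurement error by an exponent $\gamma\ge0$ that limits how often a surrogate comes long before onset. Starting from a supervised estimator, we solve a score built from the earliest surrogate events and remove its bias with the labels. The minimax rate is

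$$\max\{n,\;n^{1/\gamma}N^{1-1/\gamma},\;N^{2\gamma/(2\gamma+1)}\}^{-1/2},$$

apart from a logarithmic factor at $\gamma=1$, and provided that $N/n$ grows polynomially when $\gamma>1$. Where the middle term dominates, the two data sources together give a faster rate than either allows alone. We also obtain Wald intervals that are shorter than $n^{-1/2}$ and valid for every contrast.

## 1 Introduction

Risk models fitted to electronic health records (EHRs) rarely have access to the time $T$ at which a disease began. The record holds surrogates, such as the date of the first diagnostic code, for all $N$ patients. Chart review is affordable for $n$ patients, and it often establishes only whether onset preceded the end of follow-up. A basic question is how far the surrogates can lift the precision of a risk model above what the $n$ reviews provide.

Chan et al. (2021) studied this question under a semiparametric transformation model for $T$ and a measurement error model with unspecified error law. They augmented a supervised estimator of the coefficient $\beta_0$ with a rank correlation score (Han, 1987; Sherman, 1993). For $n\ll N$ they found a "space collapse": the error is $o_p(n^{-1/2})$ in directions orthogonal to $\beta_0$, and has a nondegenerate normal limit at rate $n^{-1/2}$ along $\beta_0$. A rank score carries no information on the length of $\beta_0$. Every nonzero coefficient is therefore still estimated at the supervised rate.

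That rate is classical for current status regression (Huang, 1996; Rossini and Tsiatis, 1996; Carroll et al., 1997), and related semi-supervised work retains it. Zhou et al. (2026) reduce the root-$n$ variance for doubly censored labels by augmentation. Liu et al. (2023), with a binary outcome, learn the direction from surrogates and refit the length on the labels. A separate literature concerns the mixed proportional hazards model. Our surrogates follow that model when the link is proportional hazards and the error is additive on the log cumulative hazard scale. There a finite frailty mean identifies the length (Elbers and Ridder, 1982), the information can vanish (Hahn, 1994), and short durations yield estimators slower than root-$N$ (Honoré, 1990; Horowitz, 1999). Rates of the form $N^{-\gamma/(2\gamma+1)}$ under moment conditions go back to Ishwaran (1996). These papers use no validated outcomes.

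We find the minimax rate of the joint experiment, with labels and surrogates together. If surrogates are rarely very premature, the rate is faster than $n^{-1/2}$ in all directions as soon as $N\ge n^{1+\varepsilon}$ for some $\varepsilon>0$. Over a range of sample sizes it also beats every estimator that uses surrogates alone. If the error is unrestricted, the root-$n$ rate of Chan et al. cannot be improved for any $N$. The new ingredients are a correction that converts current status labels into an estimate of the bias of an early-event score, and a lower bound that accounts for both samples.

Several ideas are borrowed. The use of early events comes from the duration literature above. Making a score orthogonal to finitely many derivatives in a latent variable is the idea of projected scores and functional differencing (Waterman and Lindsay, 1996; Bonhomme, 2012; Dhaene and Weidner, 2023). Estimating a bias from validated records is standard (Robins et al., 1994; Angelopoulos et al., 2023), and van der Laan and Robins (1998) estimate smooth functionals by weighting current status indicators. The lower bound starts from the fact that a frailty can absorb a rescaling of the coefficients (Hougaard, 1986).

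Section 2 gives the main theorem, the estimators and the interval estimates. Section 3 gives examples, and Section 4 discusses the limits of the results. All proofs are in the appendices.

## 2 Methods

The cohort consists of $N$ independent and identically distributed subjects, of whom the first $n$ are labeled. A subject has an onset time $T>0$, a follow-up time $C$, covariates $Z\in\mathbb R^p$ and positive surrogate times $\mathcal T_1,\dots,\mathcal T_K$. We always observe $C$, $Z$, $\mathcal T_l\wedge C$ and $I(\mathcal T_l\le C)$. For labeled subjects we also observe $\delta=I(T\le C)$.

Following Chan et al. (2021), we assume

$$P(T\le t\mid Z)=g\{h_0(t)+\beta_0^\top Z\},\qquad \mathcal H(\mathcal T_l)=\mathcal H(T)+\epsilon_l,\quad l=1,\dots,K. \tag{1}$$

The functions $h_0$ and $\mathcal H$ are unknown and strictly increasing, and $h_0$ maps $(0,\infty)$ onto $\mathbb R$. The law of $\epsilon=(\epsilon_1,\dots,\epsilon_K)$ is unknown, and $(T,Z)$, $C$ and $\epsilon$ are mutually independent. The link is

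$$g(y)=G(e^y),\qquad G(u)=1-(1+ru)^{-1/r}, \tag{2}$$

with $r\ge0$ known. The limit $r=0$ is proportional hazards, and $r=1$ is proportional odds.

Write $\Lambda=e^{h_0}$, $U=\Lambda(T)$ and $X=e^{\beta_0^\top Z}$. We use the last surrogate $\mathcal T=\max_l\mathcal T_l$, whose error is $\epsilon^*=\max_l\epsilon_l$. Let $\pi(t)=P(\mathcal T\le t)$, and let $P_t$ and $E_t$ denote probability and expectation given $\mathcal T\le t$.

Fix $M\ge1$, $\kappa\ge2$, $\gamma\ge0$, an integer $q>\gamma$ and positive numbers $\lambda_1,\lambda_2,\dots$. Let $\mathcal P_\gamma$ be the class of laws that satisfy (1), (2) and the following conditions, in a suitable unit of time.

**(C1)** $\|Z\|\le M$ and $\|\beta_0\|\le M$. For each $m\ge1$, the second moment matrix of $(Z^\top,1,X,\dots,X^{m-1})^\top$ has smallest eigenvalue at least $\lambda_m$.

**(C2)** $C$ has density at least $1/M$ on $(0,1]$, and $P(C\ge1)\ge1/M$. On $(0,1]$, $\Lambda$ is $M$-Lipschitz and $\min\{\Lambda(t),\pi(t)\}\ge t^\kappa/M$.

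**(C3)** $E_t\{(U\wedge1)^q\}\le M\pi(t)^\gamma$ for $0<t\le1$.

Conditions (C1) and (C2) are regularity conditions. Condition (C3) implies that, among the fraction $\pi$ of the cohort with the earliest surrogates, the share whose onset comes after a fixed time is $O(\pi^\gamma)$. It is empty when $\gamma=0$. Section 3 relates it to the law of the error.

Define

$$k_{\rm E}=N^{2\gamma/(2\gamma+1)},\qquad k_{\rm L}=n^{1/\gamma}N^{1-1/\gamma},\qquad k_\gamma=\max(n,k_{\rm L},k_{\rm E}),$$

with $k_0=n$. Note that $k_{\rm L}\le n$ when $\gamma\le1$.

**Theorem 1.**

*(a) Let $n\to\infty$ with $n\le N$. If $\gamma>1$, suppose also that $n\le N^{1-\eta}$ for a fixed $\eta>0$. There is an estimator $\hat\beta$ such that*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_\gamma}P\big(\|\hat\beta-\beta_0\|>Ak_\gamma^{-1/2}\big)=0 .$$

*(b) Let $M$ be large enough and the $\lambda_m$ small enough, depending only on $p,r,\gamma,q$. There is $c>0$ such that, for all $1\le n\le N$ and every estimator $\tilde\beta$,*

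$$\sup_{P\in\mathcal P_\gamma}P\big(\|\tilde\beta-\beta_0\|\ge ck_\gamma^{-1/2}\big)\ge 1/4 .$$

*For $\gamma=1$, replace $k_1$ in (b) by $\max\{n\log(eN/n),N^{2/3}\}$. Part (b) remains true if the direction of $\beta_0$ is known and chart review reveals $T$ exactly.*

There are three regimes.

| Regime | Minimax rate | Estimator |
|---|---|---|
| $\gamma<1$ and $n\ge k_{\rm E}$ | $n^{-1/2}$ | $\hat\beta_\delta$ |
| $\gamma>1$ and $N^{(\gamma+1)/(2\gamma+1)}\le n\le N^{1-\eta}$ | $n^{-1/2}(n/N)^{(\gamma-1)/(2\gamma)}$ | $\hat\beta_{\rm L}$ |
| smaller $n$, in either case | $N^{-\gamma/(2\gamma+1)}$ | $\hat\beta_{\rm E}$ |

Taking $N=n$ in (b) shows that the labeled records alone cannot beat $n^{-1/2}$. Taking $n=1$ shows that the surrogates alone cannot beat $N^{-\gamma/(2\gamma+1)}$. In the interior of the second regime the joint rate is polynomially faster than both.

### 2.1 Estimation

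All stochastic orders below are uniform over $\mathcal P_\gamma$. An estimator is set to zero on the event, of vanishing probability, that one of its ingredients is undefined.

We begin with a supervised estimator. Split the labeled subjects into halves $\mathcal L_1$ and $\mathcal L_2$. Divide $(1/2,1]$ into $\lceil n^{1/2}\rceil$ equal bins, and let $j(i)$ be the bin containing $C_i$. Let $(\hat a,\hat\beta_\delta)$ maximize the concave function

$$\sum_{i\in\mathcal L_1:\,1/2<C_i\le1}\Big\{\delta_iy_i-\int_0^{y_i}g(y)\,dy\Big\},\qquad y_i=a_{j(i)}+b^\top Z_i, \tag{3}$$

over real $a_j$ and $\|b\|\le M$. This is a binned version of the initial estimator of Chan et al.

**Proposition 1.** *Under (C1) and (C2), $\hat\beta_\delta-\beta_0=O_p(n^{-1/2})$.*

We next construct a score. Fix an integer $m$, put $\psi_b(z)=(1,e^{b^\top z},\dots,e^{(m-1)b^\top z})^\top$, and define

$$w_b(z)=z-A(b)\psi_b(z),\qquad A(b)=E\{e^{b^\top Z}Z\psi_b(Z)^\top\}\big[E\{e^{b^\top Z}\psi_b(Z)\psi_b(Z)^\top\}\big]^{-1}.$$

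Write $w=w_{\beta_0}$. By construction,

$$E\{w(Z)X^j\}=0,\qquad j=1,\dots,m. \tag{4}$$

It follows that $E\{w(Z)\mid U=u\}=O(u^m)$, so $w$ has nearly mean zero among subjects with early onset. Let $\hat w_b$ be $w_b$ with the expectations replaced by averages over all $N$ subjects. For a signed measure $\mu$ on the covariate space, write $\mu f=\int f\,d\mu$ and define

$$\hat\beta(\mu)\in\mathop{\rm argmin}_{\|b-\hat\beta_\delta\|\le n^{-1/4}}\|\mu\hat w_b\|. \tag{5}$$

Let $\mathcal U_1=\{i>n:C_i\ge1\}$ and $N_1=|\mathcal U_1|$. For an integer $k$, let $\hat t$ be the $(k+1)$th smallest $\mathcal T_i$ in $\mathcal U_1$, and let $\mathcal E$ contain the $k$ subjects of $\mathcal U_1$ with $\mathcal T_i<\hat t$. These are observed whenever $\hat t\le1$. Put

$$\hat\mu f=k^{-1}\sum_{i\in\mathcal E}f(Z_i).$$

#### 2.1.1 Estimation when $n$ is small relative to $N$

Here we take $\hat\beta_{\rm E}=\hat\beta(\hat\mu)$. The score has standard deviation of order $k^{-1/2}$ and bias of order $(k/N)^\gamma$, and these balance at $k=k_{\rm E}$.

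**Proposition 2.** *Let $\gamma>0$, $m\ge q$ and $n\le k=O(k_{\rm E})$. Then $\hat\beta_{\rm E}-\beta_0=O_p(k^{-1/2})$.*

#### 2.1.2 Estimation when the labels can remove the bias

The bias comes from subjects with an early surrogate and a late onset. These subjects are rare, so their contribution can be estimated from the labels with small variance. The difficulty is that a label compares $T$ with $C$ and does not reveal $T$. We handle this with a multiplier that moves the orthogonality of $w$ from $U=0$ to any chosen value of $U$.

Let $\gamma>1$, and set

$$\zeta=\min\Big\{\frac19,\frac{\eta}{2\gamma\kappa}\Big\},\quad J=\lceil N^\zeta\rceil,\quad d=\Big\lceil\frac1{2\zeta}\Big\rceil,\quad s=\lceil\kappa q\rceil+1,\quad m=s+d.$$

Let $\Gamma(y)=G'(y)(1+ry)^{-d}$, and let $\Gamma_s$ be its Taylor polynomial at zero of degree $s-1$. The multiplier is $\phi=\Gamma_s/\Gamma$. It is smooth on $[0,\infty)$, and on bounded sets

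$$|\phi(y)-1|\lesssim y^s,\qquad|\phi'(y)|\lesssim y^{s-1}. \tag{6}$$

Divide $(0,1]$ into windows $W_j=((j-1)/J,j/J]$. Estimate $\Lambda(j/J)$ by the value $\hat u_j\in[0,M]$ that minimizes

$$\Big|\sum_{i\in\mathcal L_1:\,C_i\in W_j}\{\delta_i-G(ue^{\hat\beta_\delta^\top Z_i})\}\Big|.$$

Define $\phi_1\equiv1$ and

$$\phi_j(z)=\{1-(j/J)^s\}\,\phi(\hat u_je^{\hat\beta_\delta^\top z}),\qquad j=2,\dots,J,$$

so that $\phi_J\equiv0$. Let $\mathcal L_{2j}$ contain the $n_j$ subjects of $\mathcal L_2$ with $C_i\in W_j$. The correction is the signed measure

$$\hat\nu f=\frac{N_1}{k}\sum_{j=2}^J\frac1{n_j}\sum_{i\in\mathcal L_{2j}}I(\mathcal T_i\le\hat t)(1-\delta_i)\{\phi_j(Z_i)-\phi_{j-1}(Z_i)\}f(Z_i). \tag{7}$$

It is observable whenever $\hat t\le1/J$. We take $\hat\beta_{\rm L}=\hat\beta(\hat\mu+\hat\nu)$.

In expectation the sum over windows telescopes. A subject with onset in $W_j$ then contributes a mixture of $w\phi_{j-1}$ and $w\phi_j$, each of which has nearly mean zero given that onset time. The correction adds variance of order $n^{-1}(k/N)^{\gamma-1}$, which equals $1/k$ at $k=k_{\rm L}$.

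**Proposition 3.** *Let $\gamma>1$, $N^{1/2}\le n\le N^{1-\eta}$ and $n\le k=O(k_{\rm L})$. Then $\hat\beta_{\rm L}-\beta_0=O_p(k^{-1/2})$.*

### 2.2 Inference

Let $\hat\beta$ be $\hat\beta_{\rm E}$ or $\hat\beta_{\rm L}$, and put $\hat\Sigma=\hat\mu(\hat w_{\hat\beta}\hat w_{\hat\beta}^\top)$. This estimates $\Sigma=E\{Xw(Z)w(Z)^\top\}/E(X)$, which is positive definite by (C1).

**Theorem 2.** *Suppose that $k=o(k_{\rm E})$ in Proposition 2, or that $k=o(k_{\rm L})$ in Proposition 3. Then, along every sequence of laws in $\mathcal P_\gamma$,*

$$k^{1/2}\hat\Sigma^{1/2}(\hat\beta-\beta_0)\leadsto N(0,I_p).$$

Thus $v^\top\hat\beta\pm z_{1-\alpha/2}(v^\top\hat\Sigma^{-1}v/k)^{1/2}$ has asymptotic coverage $1-\alpha$ for every $v\ne0$. Its length is $o_p(n^{-1/2})$ when $k/n\to\infty$. Zero coefficients need no thresholding, because the limit is nonsingular.

The directions orthogonal to $\beta_0$ can be improved further. At a fixed law, let $B_0=\beta_0/\|\beta_0\|$, and suppose that a unit vector $\hat B$ satisfies $N^{1/2}(\hat B-B_0)\leadsto N(0,\Omega)$. Maximum rank correlation provides such a vector under the regularity conditions of Sherman (1993) and Cai and Cheng (2008). The estimator $\hat\beta^*=\hat B\hat B^\top\hat\beta$ satisfies $\|\hat\beta^*-\beta_0\|\le\|\hat\beta-\beta_0\|+O_p(N^{-1/2})$, so it keeps the rate of Theorem 1. For $v\perp\beta_0$,

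$$N^{1/2}v^\top\hat\beta^*=(\hat B^\top\hat\beta)\,N^{1/2}v^\top(\hat B-B_0)\leadsto N(0,\|\beta_0\|^2v^\top\Omega v).$$

One can also guard against a failure of (C3). Project $\hat\beta$ onto the ball of radius $An^{-1/2}$ centered at $\hat\beta_\delta$. By Proposition 1 the result is root-$n$ consistent under (C1) and (C2) alone. For large $A$ the ball contains $\beta_0$ with probability close to one, and on that event the projection cannot increase the error.

## 3 Examples

Condition (C3) restricts only errors that make a surrogate early.

**Lemma 1.** *Let $\gamma>0$.*

*(a) Suppose that $\|Z\|$, $\|\beta_0\|$ and $\Lambda(1)$ are at most $M$, and that $h_0(t')-h_0(t)\le\ell\{\mathcal H(t')-\mathcal H(t)\}$ for $t<t'$. If $P(\ell\epsilon^*\le A)\ge1/A$ for some $A\ge1$, then $\pi(t)\gtrsim\Lambda(t)$ on $(0,1]$. If also*

$$P(\ell\epsilon^*\le-u)\le Ae^{-(1+\gamma)u}\quad\text{for all }u\ge0,$$

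*then (C3) holds with a constant depending only on $A,M,r,\gamma,q$.*

*(b) If one of the $\epsilon_l$ is nonnegative, then (C2) implies (C3), with a larger constant, whenever $q\ge\kappa\gamma$.*

**Delayed codes and normal errors.** By (b), a surrogate that never precedes onset satisfies (C3) for every $\gamma$. In the setting of (a), so do bounded errors and finite normal mixtures. Under (C1) and (C2), the whole vector $\beta_0$ is then estimable at rate $N^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

**Several surrogates.** If the errors are independent and $P(\ell\epsilon_l\le-u)\lesssim e^{-a_lu}$, then (a) applies with $1+\gamma=\sum_la_l$, provided this sum exceeds one. Two surrogates with $a_1=a_2=3/2$ give $\gamma=2$.

**A gain that needs both samples.** Take $\gamma=2$ and $N=n^{3/2}$. The estimator of Chan et al. converges at rate $n^{-1/2}$, and the best rate from surrogates alone is $n^{-3/5}$. The estimator $\hat\beta_{\rm L}$ converges at the optimal rate $n^{-5/8}$.

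## 4 Discussion

The direction left by the space collapse is governed by premature surrogates. When they are unrestricted, its rate is $n^{-1/2}$. When they are rare, labels are most useful for measuring the bias they cause, and the effective sample size can exceed what either source supplies.

Our improvement needs assumptions beyond those of Chan et al., and two of them cannot simply be dropped. The case $\gamma=0$ of Theorem 1(b) shows that some tail condition is necessary. A restriction on the link is necessary as well: under a probit link with normal errors, the root-$n$ rate cannot be improved (Appendix E). We also assume bounded covariates. Follow-up times near zero are used only in Proposition 3.

Some questions remain open. The bounds differ by at most a factor $\{\log(eN/n)\}^{1/2}$ at $\gamma=1$. For $\gamma>1$ we do not determine the exact rate when $N/n$ grows more slowly than every power of $n$. The optimal $k$ depends on $\gamma$, and we do not prove adaptation to it. Finally, the tuning constants were chosen for the proofs, and $\Sigma^{-1}$ grows with $m$. We report no numerical study and make no claim about moderate samples.

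---

# Supplementary Material

Constants hidden in $\lesssim$ depend only on $m$, $\eta$ and the constants defining the model and $\mathcal P_\gamma$. We argue along an arbitrary sequence of laws in $\mathcal P_\gamma$, which gives uniformity. Two consequences of (1) and (2) are used throughout:

- Given $Z$, the variable $U$ has density $XG'(uX)$, where $0<G'\le1$ and $G'(0)=1$.
- Given $T$, the variables $Z$ and $\mathcal T$ are independent.

## Appendix A. Verification of the Conditions

**Condition (C1).** For a fixed law with bounded $Z$, the eigenvalues in (C1) are positive under the following condition: $\mathrm{Var}(Z)$ is nonsingular, and some coordinate, say the first, has a nonzero coefficient and a conditional density given the others.

To see this, suppose $v^\top Z+\sum_{j<m}a_jX^j=0$ almost surely. Given the other coordinates, the left side is analytic in $z_1$ and vanishes on a set of positive measure, so it vanishes identically. The functions $z_1$, $1$ and $e^{j\beta_{01}z_1}$, $j\ge1$, are linearly independent. Hence $a_j=0$ for $j\ge1$. Then $v^\top Z$ is constant, which forces $v=0$ and $a_0=0$.

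**Proof of Lemma 1.** (a) If $\ell\epsilon^*\le A$, then $h_0(\mathcal T)\le h_0(T)+A$. The density of $U$ is bounded below on $[0,M]$, so for $t\le1$,

$$\pi(t)\ge A^{-1}P\{U\le e^{-A}\Lambda(t)\}\gtrsim\Lambda(t).$$

If $U=u>\Lambda(t)$ and $\mathcal T\le t$, then $\ell\epsilon^*\le-\log\{u/\Lambda(t)\}$. Therefore $P(\mathcal T\le t\mid U=u)\le A\{\Lambda(t)/u\}^{1+\gamma}$, and this bound is trivial for $u\le\Lambda(t)$. The density of $U$ is bounded above, so

$$E\{(U\wedge1)^qI(\mathcal T\le t)\}\lesssim\Lambda(t)^{1+\gamma}\int_0^\infty(u\wedge1)^qu^{-1-\gamma}du\lesssim\pi(t)^{1+\gamma}.$$

The integral is finite because $0<\gamma<q$.

(b) Here $T\le\mathcal T$. On the event $\mathcal T\le t$, condition (C2) gives $U\le Mt\lesssim\pi(t)^{1/\kappa}$. ∎

## Appendix B. Asymptotic Property of the Initial Estimator

We prove Proposition 1. Sums run over the subjects in (3).

By (C2), $h_0$ is bounded and Lipschitz on $[1/2,1]$, and each bin has probability $\gtrsim n^{-1/2}$. By the Chernoff and Hoeffding inequalities, with probability tending to one every bin contains $\gtrsim n^{1/2}$ subjects and has a proportion of cases bounded away from 0 and 1. We work on this event.

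For fixed $b$, the maximizing $a_j$ solves $\sum_{j(i)=j}\{\delta_i-g(a_j+b^\top Z_i)\}=0$. It is bounded because $|b^\top Z_i|\le M^2$. Hence a maximizer exists, and its fitted values $\hat y_i$ are bounded. Put $D=\hat\beta_\delta-\beta_0$. The bin equations and optimality over the ball $\|b\|\le M$ give

$$\sum_i(t_{j(i)}+D^\top Z_i)\{\delta_i-g(\hat y_i)\}\ge0\quad\text{for all real }t_1,t_2,\dots. \tag{B.1}$$

Let $c_j$ be the right endpoint of bin $j$, and define

$$y_i^*=h_0(c_{j(i)})+\beta_0^\top Z_i,\qquad e_i=\delta_i-g(y_i^*),\qquad f_i=\hat y_i-y_i^*.$$

Given all $(C_i,Z_i)$, the $e_i$ are independent, with variances at most one and means $O(n^{-1/2})$.

The vector $f$ lies in the span of the bin indicators and the columns of the covariate matrix. Let $\Pi$ be the orthogonal projection onto this span. Taking $t_{j(i)}+D^\top Z_i=f_i$ in (B.1) gives

$$\|f\|^2\lesssim\sum_if_i\{g(\hat y_i)-g(y_i^*)\}\le f^\top e\le\|f\|\,\|\Pi e\|.$$

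Since $E\|\Pi e\|^2\le\lceil n^{1/2}\rceil+p+O(1)$, we obtain $\|f\|^2=O_p(n^{1/2})$.

Next let $\tilde Z_i$ be $Z_i$ minus its bin mean, weighted by $g'(y_i^*)$. Put $H=\sum_ig'(y_i^*)\tilde Z_i\tilde Z_i^\top$. The bin constants in $f_i$ cancel, so $\sum_i\tilde Z_ig'(y_i^*)f_i=HD$. Taking $t_{j(i)}+D^\top Z_i=D^\top\tilde Z_i$ in (B.1) and expanding $g$ gives

$$D^\top HD\le D^\top\sum_i\tilde Z_ie_i+O(\|D\|\,\|f\|^2)=\|D\|\,O_p(n^{1/2}).$$

Finally, $H$ dominates a constant multiple of the within-bin sum of squares of the $Z_i$. That matrix equals $\sum_i(Z_i-EZ)(Z_i-EZ)^\top$ minus a positive semidefinite between-bin term. The between-bin term has expected trace $O(n^{1/2})$, because $Z$ and $C$ are independent. Since $\mathrm{Var}(Z)\succeq\lambda_1I_p$, the smallest eigenvalue of $H$ is $\gtrsim n$ with probability tending to one. Thus $D=O_p(n^{-1/2})$. ∎

## Appendix C. Asymptotic Property of the Early-Event Score

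Put $\mu_0f=E\{Xf(Z)\}/E(X)$. By (C1), $w$ is bounded and the eigenvalues of $\Sigma=\mu_0(ww^\top)$ are bounded away from zero.

**Lemma C1.** *For bounded $f$ and all $u\ge0$,*

$$|E\{f(Z)\mid U=u\}-\mu_0f|\lesssim\|f\|_\infty(u\wedge1),\qquad\|E\{w(Z)\mid U=u\}\|\lesssim(u\wedge1)^m. \tag{C.1}$$

*If $m=s+d$, then for $u,u'\in[0,M]$,*

$$\|E\{w(Z)\phi(u'X)\mid U=u\}\|\lesssim|u-u'|^{d+1}. \tag{C.2}$$

*Proof.* Bayes' formula gives

$$E\{f(Z)\mid U=u\}=\frac{E\{f(Z)XG'(uX)\}}{E\{XG'(uX)\}},$$

and the denominator is bounded below for $u\le M$. The bounds (C.1) are trivial for $u\ge1$. For $u<1$, the first follows from $G'(uX)=1+O(u)$. The second follows by expanding $G'$ at zero to order $m-1$ and applying (4).

For (C.2), expand $XG'(uX)$ in $u$ about $u'$ to order $d$. The remainder is $O(|u-u'|^{d+1})$. Under (2), $G^{(l+1)}(y)=c_lG'(y)(1+ry)^{-l}$ for constants $c_l$. So for $0\le l\le d$,

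$$\phi(u'X)X^{l+1}G^{(l+1)}(u'X)=c_lX^{l+1}\Gamma_s(u'X)(1+ru'X)^{d-l}.$$

This is a linear combination of $X,\dots,X^{s+d}$, and it is orthogonal to $w$ by (4). Only the remainder contributes. ∎

Let $\dot w=\partial w_b/\partial b^\top$ at $b=\beta_0$. Differentiating the identity $E\{w_b(Z)e^{b^\top Z}\}=0$ and using (4) gives

$$\mu_0\dot w=-\mu_0(wZ^\top)=-\Sigma.$$

**Lemma C2.** *Let $n\le k=o(N)$. Suppose that a random signed measure $\mu$ has total variation $O_p(1)$ and satisfies $\mu\dot w=-\Sigma+o_p(1)$ and $\mu w=O_p(k^{-1/2})$. Then*

$$\hat\beta(\mu)-\beta_0=\Sigma^{-1}\mu w+o_p(k^{-1/2}).$$

*Proof.* The sample version of $A(b)$ is a smooth function of finitely many bounded averages. At $\beta_0$, it and its first derivative are within $O_p(N^{-1/2})$ of their population values. With probability tending to one, its Gram matrix is uniformly invertible on a fixed neighborhood of $\beta_0$, and its second derivatives are bounded there.

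By Proposition 1, the ball in (5) shrinks to $\beta_0$. Uniformly on that ball, therefore,

$$\mu\hat w_b=\mu w+O_p(N^{-1/2})-\{\Sigma+o_p(1)\}(b-\beta_0). \tag{C.3}$$

The point $\beta_0+\Sigma^{-1}\mu w$ is within $O_p(n^{-1/2})$ of $\hat\beta_\delta$, so it lies in the ball with probability tending to one. At that point (C.3) is $o_p(k^{-1/2})$. Hence (C.3) is also $o_p(k^{-1/2})$ at the minimizer. Solving for $b-\beta_0$ proves the lemma. ∎

**The early subjects.** Suppose $n\le k=o(N)$. Then $N_1\asymp N$ with probability tending to one. The law of $\mathcal T$ is continuous and $\mathcal T$ is independent of $C$. Given $\mathcal U_1$, the variable $\hat\pi=\pi(\hat t)$ is therefore $\mathrm{Beta}(k+1,N_1-k)$. Thus

$$\varrho:=N_1\hat\pi/k=1+O_p(k^{-1/2}). \tag{C.4}$$

In particular $\hat\pi\asymp k/N$ and $\hat t<1$ with probability tending to one.

Given $(\mathcal U_1,\hat t,\mathcal E)$, the pairs $(T_i,Z_i)$, $i\in\mathcal E$, are independent with law $P_{\hat t}$. Since $Z$ and $\mathcal T$ are independent given $T$, we have $E_tf=E_t[E\{f(Z)\mid U\}]$. Let $\gamma>0$ and $m\ge q$. Then (C.1), (C3) and Jensen's inequality give

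$$|E_{\hat t}f-\mu_0f|\lesssim\|f\|_\infty\hat\pi^{\gamma/q},\qquad\|E_{\hat t}w\|\lesssim\hat\pi^\gamma. \tag{C.5}$$

Also $\hat\mu f-E_{\hat t}f=O_p(k^{-1/2})$ for bounded nonrandom $f$. Consequently $\hat\mu\dot w=-\Sigma+o_p(1)$.

**Proof of Proposition 2.** We have $\hat\pi^\gamma=O_p\{(k/N)^\gamma\}$, and $(k/N)^\gamma=k^{-1/2}(k/k_{\rm E})^{\gamma+1/2}$. So $\hat\mu w=O_p(k^{-1/2})$, and Lemma C2 applies. If $k=o(k_{\rm E})$, then $E_{\hat t}w=o_p(k^{-1/2})$, and we obtain the expansion

$$\hat\beta-\beta_0=\Sigma^{-1}(\hat\mu w-E_{\hat t}w)+o_p(k^{-1/2}). \tag{C.6}$$

∎

## Appendix D. Asymptotic Properties of the Label-Corrected Estimator

**Proof of Proposition 3.** Let $\mathcal F$ be generated by the data in $\mathcal L_1$, the follow-up times in $\mathcal L_2$, and $(\mathcal U_1,\hat t,\mathcal E)$. The functions $\phi_j$ are $\mathcal F$-measurable. Given $\mathcal F$, the triples $(T_i,\mathcal T_i,Z_i)$, $i\in\mathcal L_2$, are independent and have their original law.

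*Step 1: a good event.* We claim that the following $\mathcal F$-measurable statements hold with probability tending to one.

1. Every window contains $\gtrsim n/J$ subjects from each half.
2. $\hat t<1/J$.
3. $\max_j|\hat u_j-\Lambda(j/J)|\lesssim1/J$.

The first follows from the Chernoff bound. For the second, $\hat\pi=O_p(k/N)=O_p(N^{-\eta/\gamma})$, whereas $\pi(1/J)\gtrsim J^{-\kappa}\gtrsim N^{-\eta/(2\gamma)}$.

For the third, let $\bar\delta_j$ and $\bar G_j(u)$ be the averages of $\delta_i$ and $G(ue^{\hat\beta_\delta^\top Z_i})$ over the subjects of $\mathcal L_1$ in $W_j$. The corresponding average of $\delta_i-G\{\Lambda(C_i)X_i\}$ has mean zero and variance $O(J/n)$ given the follow-up times. By Chebyshev's inequality, all $J$ such averages are at most $1/J$ in absolute value, except with probability $O(J^4/n)=o(1)$.

Now $\Lambda$ is Lipschitz and $\hat\beta_\delta-\beta_0=o_p(1/J)$. It follows that $|\bar\delta_j-\bar G_j\{\Lambda(j/J)\}|\lesssim1/J$ for all $j$. The slope of $\bar G_j$ is bounded below on $[0,M]$, so the definition of $\hat u_j$ gives the third statement. We work on this event from now on.

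*Step 2: size and variance of the correction.* Step 1 gives $\hat u_j\lesssim j/J$ and $|\hat u_j-\hat u_{j-1}|\lesssim1/J$. By (6),

$$\|\phi_j-\phi_{j-1}\|_\infty\lesssim J^{-1}(j/J)^{s-1},\qquad2\le j\le J. \tag{D.1}$$

By (C2), $(T\wedge1)^\kappa\le M(U\wedge1)$. Condition (C3) and Markov's inequality then give, for $j\ge2$,

$$E_{\hat t}\{(T\wedge1)^{\kappa q}\}\lesssim\hat\pi^\gamma,\qquad P_{\hat t}\{T>(j-1)/J\}\lesssim\hat\pi^\gamma(j/J)^{-\kappa q}. \tag{D.2}$$

A subject of $\mathcal L_{2j}$ contributes to (7) only if $\mathcal T_i\le\hat t$ and $T_i>(j-1)/J$. Since $s-1\ge\kappa q$, the bounds (D.1) and (D.2) yield

$$E(\|\hat\nu\|_{\rm TV}\mid\mathcal F)\lesssim\varrho\,\hat\pi^\gamma\,\frac1J\sum_{j}(j/J)^{s-1-\kappa q}\lesssim\varrho\,\hat\pi^\gamma, \tag{D.3}$$

$$\operatorname{tr}\mathrm{Var}(\hat\nu w\mid\mathcal F)\lesssim\frac{\varrho^2}{\hat\pi}\sum_j\frac Jn\,\hat\pi^\gamma\,\frac{(j/J)^{2s-2-\kappa q}}{J^2}\lesssim\frac{\varrho^2\hat\pi^{\gamma-1}}{n}. \tag{D.4}$$

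By (C.4), the right side of (D.4) is $O_p\{k^{-1}(k/k_{\rm L})^\gamma\}$.

*Step 3: the mean.* Put $F_j(t)=n_j^{-1}\sum_{i\in\mathcal L_{2j}}I(C_i<t)$, and define

$$\Phi(t,z)=1+\sum_{j=2}^JF_j(t)\{\phi_j(z)-\phi_{j-1}(z)\}.$$

In the expectations that follow, $\Phi$ is held fixed and $(T,Z)$ is a new subject. We have $E(\hat\nu w\mid\mathcal F)=\varrho E_{\hat t}\{(\Phi-1)w\}$. Hence

$$E(\hat\mu w+\hat\nu w\mid\mathcal F)=\varrho\,E_{\hat t}(\Phi w)+(1-\varrho)E_{\hat t}w. \tag{D.5}$$

The last term is $o_p(k^{-1/2})$ by (C.4) and (C.5).

The sum defining $\Phi$ telescopes:

$$\Phi(t,\cdot)=\begin{cases}1,&t\in W_1,\\ \{1-F_l(t)\}\phi_{l-1}+F_l(t)\phi_l,&t\in W_l,\ 2\le l\le J,\\ 0,&t>1.\end{cases}$$

For $T\in W_1\cup W_2$ we have $U\lesssim1/J$. So (C.1) gives $\|E(w\phi_1\mid T)\|\lesssim J^{-m}\le J^{-d-1}$.

Now take $T\in W_l$ with $l\ge2$, and $j\in\{l-1,l\}$ with $j\ge2$. Then $|U-\hat u_j|\lesssim1/J$ and $\hat u_j\lesssim T$. By (6), replacing $\hat\beta_\delta$ by $\beta_0$ in $\phi_j$ changes it by $O(T^s\|\hat\beta_\delta-\beta_0\|)$. After this replacement (C.2) applies with $u'=\hat u_j$. For every value of $T$, therefore,

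$$\|E(\Phi w\mid T)\|\lesssim J^{-d-1}+(T\wedge1)^s\|\hat\beta_\delta-\beta_0\|.$$

Since $Z$ and $\mathcal T$ are independent given $T$, (D.2) gives

$$\|E_{\hat t}(\Phi w)\|\lesssim J^{-d-1}+\hat\pi^\gamma\|\hat\beta_\delta-\beta_0\|.$$

The first term is at most $N^{-1/2}$ by the choice of $d$. The second is $O_p(n^{1/2}/N)$, because $\hat\pi^\gamma=O_p(n/N)$. Since $k=o(N)$, it follows that (D.5) is $o_p(k^{-1/2})$.

*Step 4: conclusion.* By (D.3), $\hat\nu$ has total variation $o_p(1)$. Hence $(\hat\mu+\hat\nu)\dot w=-\Sigma+o_p(1)$. Steps 2 and 3 give

$$(\hat\mu+\hat\nu)w=(\hat\mu w-E_{\hat t}w)+O_p\{k^{-1/2}(k/k_{\rm L})^{\gamma/2}\}+o_p(k^{-1/2}).$$

Lemma C2 proves the proposition. It also gives (C.6) for $\hat\beta_{\rm L}$ when $k=o(k_{\rm L})$. ∎

**Proof of Theorem 1(a).** If $k_\gamma=n$, use $\hat\beta_\delta$. If $k_\gamma=k_{\rm E}>n$, use Proposition 2 with $k=\lceil k_{\rm E}\rceil$. In the remaining case $\gamma>1$ and $k_{\rm L}>k_{\rm E}$. This implies $n>N^{(\gamma+1)/(2\gamma+1)}\ge N^{1/2}$, so Proposition 3 applies with $k=\lceil k_{\rm L}\rceil$. ∎

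**Proof of Theorem 2.** Both estimators satisfy (C.6). Given $(\mathcal U_1,\hat t,\mathcal E)$, the quantity $\hat\mu w-E_{\hat t}w$ is an average of $k$ independent, bounded, centered vectors. By (C.5) their covariance is $\Sigma+o_p(1)$. The Lindeberg theorem gives

$$k^{1/2}\Sigma^{1/2}(\hat\beta-\beta_0)\leadsto N(0,I_p).$$

Finally, $\|\hat w_{\hat\beta}-w\|_\infty=o_p(1)$, so (C.5) gives $\hat\Sigma=\Sigma+o_p(1)$. ∎

## Appendix E. The Lower Bound

We prove Theorem 1(b) by comparing two laws. Write $H^2$ for the squared Hellinger distance $\int(\sqrt{p_0}-\sqrt{p_1})^2$. It is jointly convex, subadditive over products, bounded by $\chi^2$, and does not increase under a common Markov kernel.

Let $\bar k=k_\gamma$, with the stated modification when $\gamma=1$. For a small constant $c_0\le1/3$, set

$$\theta=c_0\bar k^{-1/2},\qquad a=1-\theta,\qquad\omega=(1+\gamma)/a,$$

$$e^L=\min\{\theta^{-1/\gamma},\;e\,(N/n)^{1/(\gamma\vee1)}\},$$

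where $\theta^{-1/0}=\infty$. Take $c_0$ small enough that $L\ge1$. If $\gamma>0$, then $\theta L\lesssim1$, and so

$$e^{\omega u}\lesssim e^{(1+\gamma)u}\qquad\text{for }0\le u\le L. \tag{E.1}$$

No hidden constant below depends on $c_0$.

*Step 1: a decomposition of the link.* Let $Y$ have distribution function $g$. Then $e^Y$ has the law of $E_0/\Theta$. Here $E_0$ is standard exponential, and $\Theta$ is an independent gamma variable with mean one and variance $r$, with $\Theta=1$ if $r=0$.

Fix $Q=\lceil2(1+\gamma)\rceil$. The variable $E_0$ has the law of a product of independent $\mathrm{Beta}(1,Q)$ and $\mathrm{Gamma}(Q+1)$ variables. Hence $Y$ has the law of $-V+R$, where $V$ and $R$ are independent and have these properties:

- $V$ is the maximum of $Q$ standard exponentials. Its density is $\rho(y)=Qe^{-y}(1-e^{-y})^{Q-1}$, and it has the law of $\sum_{j\le Q}E_j/j$ for independent standard exponentials $E_j$.
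- $R$ is the logarithm of the $\mathrm{Gamma}(Q+1)$ variable minus $\log\Theta$. So $ER^2<\infty$ and $Ee^{-tR}\lesssim1$ for $0\le t\le Q$.

Moment generating functions show that a standard exponential has the law of $aE'+BE''$, where $E'$, $E''$ and $B\sim\mathrm{Bernoulli}(\theta)$ are independent and $E',E''$ are standard exponential. Therefore

$$V\overset d=aV+W,\qquad W=\sum_{j\le Q}B_jE_j''/j,$$

with $W$ independent of $V$.

The law of $W$ is an atom $a^Q$ at zero plus a measure $\nu$ with

$$\nu(du)\lesssim\theta e^{-u}du. \tag{E.2}$$

Indeed, $\nu$ has mass at most $Q\theta$ and is a mixture of the laws of sums $\sum_{j\in S}E_j''/j$ over nonempty sets $S$. Conditioning on all terms except the one with $j_0=\min S$ bounds the density of such a sum by $j_0e^{-u}\prod_{j\in S,\,j>j_0}j/(j-1)\le Q^2e^{-u}$. Put $W_L=WI(W\le L)$.

*Step 2: the two laws.* Let $Z$ be uniform on the unit ball, $C$ uniform on $(0,2)$, and $\beta_*$ a unit vector. Let $\mathcal H=\log$, and let all $K$ errors be equal to one variable $\epsilon$. Let $\xi$ have the Laplace density $f(y)=(\omega/2)e^{-\omega|y|}$, and let $R'$ be a copy of $R$. With all components independent, define

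$$\begin{aligned}P_0:&\quad\log T=-\beta_*^\top Z+Y,&\epsilon&=\xi+aR',\\ P_1:&\quad\log T=-\beta_*^\top Z+aY,&\epsilon&=\xi+R'-W_L.\end{aligned}$$

Under $P_0$ the coefficient is $\beta_*$ and $\Lambda(t)=t$. Under $P_1$ it is $\beta_*/a$ and $\Lambda(t)=t^{1/a}$. The coefficients have the same direction and differ by at least $\theta$.

*Step 3: both laws belong to $\mathcal P_\gamma$.* Condition (C1) follows from Appendix A and continuity in $a\in[2/3,1]$. The conditions on $C$ and $\Lambda$ in (C2) hold because $1/a\le2\le\kappa$. The errors are bounded above by $\xi+|R'|$, which is tight. The first conclusion of Lemma 1(a), with $\ell=1/a$, then gives $\pi\gtrsim\Lambda$; its proof does not involve $\gamma$. This settles the case $\gamma=0$.

For $\gamma>0$, (E.1) and (E.2) give $Ee^{\omega W_L}\lesssim1+\theta e^{\gamma L}\lesssim1$. Also $P(\xi\le-u)\le e^{-\omega u}/2$ for all real $u$. Conditioning on the other components shows that $P(\epsilon\le-u)\lesssim e^{-\omega u}$ under both laws. Since $a\omega=1+\gamma$, Lemma 1(a) gives (C3).

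*Step 4: an unlabeled subject.* The variable $\log\mathcal T+\beta_*^\top Z$ is independent of $(Z,C)$. It equals

$$-V+(R+aR'+\xi)\ \text{ under }P_0,\qquad-(aV+W_L)+(aR+R'+\xi)\ \text{ under }P_1.$$

The last brackets have the same law. It suffices to compare $V$ with $aV+W_L$.

Let $\rho_a(y)\lesssim e^{-y}$ be the density of $aV$. Then $\rho=a^Q\rho_a+\rho_a*\nu$, and the density of $aV+W_L$ is $\rho-S+\nu(L,\infty)\rho_a$, where

$$S(y)=\int_{(L,\infty)}\rho_a(y-u)\,\nu(du)\lesssim\theta\,(y-L)_+e^{-y}.$$

We have $\rho\ge a^Q\rho_a$ everywhere, and $\rho(y)\gtrsim e^{-y}$ for $y\ge1$. The squared Hellinger distance for one unlabeled subject is therefore at most

$$2\int\frac{S^2}\rho+2\nu(L,\infty)^2\int\frac{\rho_a^2}\rho\lesssim\theta^2e^{-L}. \tag{E.3}$$

*Step 5: a labeled subject.* Reveal $T$ and $\mathcal T$ in full. The data are then the same function, under both laws, of the independent variables $Z$, $C$, $\log T+\beta_*^\top Z$ and $\epsilon$.

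The scale family of $Y$ has finite Fisher information, since $g''(y)/g'(y)=1-(1+r)e^y/(1+re^y)$. Hence $H^2(Y,aY)\lesssim\theta^2$. The location family of $\xi$ has information $\omega^2$, so joint convexity gives

$$H^2(\xi+aR',\xi+R')\le\omega^2\theta^2ER^2/4.$$

It remains to compare $\xi$ with $\xi-W_L$. Since $f(y+u)\le e^{\omega u}f(y)$, we have $\int f(y+u)f(y+u')/f(y)\,dy\le e^{\omega(u\wedge u')}$. By (E.2),

$$\begin{aligned}H^2(\xi,\xi-W_L)&\le\int\frac1{f(y)}\Big\{\int_{(0,L]}f(y+u)\,\nu(du)\Big\}^2dy\\&\lesssim\theta^2\int_0^L\!\!\int_0^Le^{-u-u'+\omega(u\wedge u')}\,du\,du'\lesssim\theta^2\int_0^Le^{(\omega-2)u}du.\end{aligned}$$

Put $I_L=\int_0^Le^{(\gamma-1)u}du$, which is at least $1-e^{-1}$. The last integral in the display is $\lesssim I_L$. This follows from (E.1) if $\gamma>0$, and from $\omega\le3/2$ if $\gamma=0$. By the triangle inequality, the squared distance for one labeled subject is $\lesssim\theta^2I_L$.

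*Step 6: conclusion.* For the whole cohort, (E.3) and Step 5 give

$$H^2\lesssim\theta^2(Ne^{-L}+nI_L).$$

By the choice of $L$ and $\theta$,

$$Ne^{-L}\le N\theta^{1/\gamma}+N(n/N)^{1/(\gamma\vee1)}\le2\bar k,$$

where the first summand is absent if $\gamma=0$. Moreover

$$nI_L\lesssim\begin{cases}n,&\gamma<1,\\ n\log(eN/n),&\gamma=1,\\ k_{\rm L},&\gamma>1.\end{cases}$$

Thus $H^2\lesssim c_0^2$. Choose $c_0$ so that $H^2\le1/4$, which makes the total variation distance at most $1/2$. By Le Cam's two-point inequality, every estimator has error at least $\theta/2$ with probability at least $1/4$ under one of the two laws. This proves Theorem 1(b) with $c=c_0/2$. ∎

**The probit link.** Use the same forms for $\log T$ with $Y\sim N(0,1)$. Take $\epsilon\sim N(0,1)$ under $P_0$ and $\epsilon\sim N(0,2-a^2)$ under $P_1$. The unlabeled data then have the same law under $P_0$ and $P_1$, and each labeled subject contributes $O(\theta^2)$ to $H^2$. With $\theta=c_0n^{-1/2}$, the two-point argument shows that the root-$n$ rate cannot be improved for any $N$.
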